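# Minimizing the Empirical Error of a Halfspace on I.I.D. Data in Time $n^{d/2+\epsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical error minimization is justified by assuming i.i.d. data, but its cost is usually measured on worst-case data. This paper shows that the i.i.d. assumption alone halves the exponent of the classical $O(n^d)$ enumeration algorithm for halfspaces in $\mathbb R^d$. For fixed $d\ge2$ and $\epsilon>0$ we give a randomized algorithm that uses $O(n^{d/2+\epsilon})$ arithmetic operations. For every distribution of labeled points, with probability tending to 1, it returns a halfspace with exactly the minimum number of errors on the $n$ samples. Any exponent below $d/2$ would bring the worst-case exponent below $d$. The algorithm extends to $M$-class linear machines with example-dependent losses, with $d$ replaced by $(M-1)(d+1)-1$, provided that the conditional mean square difference between the losses of any two classes is bounded away from zero.

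The main tool is a growth bound that is independent of distribution. Fix $M$ and a function class with polynomial shatter coefficient. With probability tending to 1, every function whose total loss is within $\Delta$ of the minimum has a loss vector within Euclidean distance $(1+\Delta)\operatorname{polylog}n$ of that of a minimizer.

## 1 Introduction

A scanned document can be restored in several ways before it is given to an optical character reader, and the best choice depends on the document. Cannon, Fugate, Hush and Scovel (2003) learn this choice from a corpus in which every technique has been scored on every document. Their procedure minimizes empirical error over linear machines. They support it with an estimation error bound that assumes only that the documents are i.i.d. They then show that the minimization is NP-hard, and give an algorithm that reaches the optimum asymptotically.

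The statistical half of this analysis concerns random samples, while the computational half concerns arbitrary ones. The same division is common in work on training linear classifiers. For halfspaces in $\mathbb R^d$ the standard exact methods enumerate the cells of a hyperplane arrangement (Johnson & Preparata, 1978), which can be done in $O(n^d)$ operations (Edelsbrunner, O'Rourke, & Seidel, 1986). Faster methods are known when the optimum makes few errors (Chan, 2005), when an additive approximation is acceptable (Matheny & Phillips, 2021), and for approximate learning under special distributions (e.g. Diakonikolas, Iakovidis, & Ma, 2026).

We ask whether the assumption that justifies empirical error minimization also makes it cheaper. At first sight it cannot, since the distribution may be supported on a hard instance. However, the direct way of hiding an instance in a distribution needs about $k^2$ samples to preserve the optimum of $k$ points. We show that $n$ samples can indeed be handled at nearly the cost of enumeration on $\sqrt n$ points. In the plane, for example, the cost falls from $O(n^2)$ to $O(n^{1+\epsilon})$ for every distribution, with a failure probability that tends to 0.

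The reason is that sampling noise forces the empirical error to grow away from its minimizer, whatever the shape of the true error. This is the main technical result of the paper, and it is not restricted to linear classifiers.

## 2 Formulation of the Problem

We use the model of (Cannon *et al.*, 2003). Let $\mathcal C=\{1,\dots,M\}$ with $M\ge2$, and let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. samples from a probability measure $P$ on $\mathcal X\times[0,1]^M$. The component $y_i^j$ is the loss of assigning class $j$ to sample $i$. For $f$ in a class $\mathcal F$ of functions from $\mathcal X$ to $\mathcal C$, define the loss vector and the total loss

$$\ell(f)=\big(y_1^{f(x_1)},\dots,y_n^{f(x_n)}\big),\qquad R(f)=\sum_{i=1}^n y_i^{f(x_i)}.$$

The empirical error is $R(f)/n$. Let $R^*$ be the minimum of $R$ over $\mathcal F$, and let $f_n$ denote a minimizer. We write $\|\cdot\|$ for the Euclidean norm and

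$$\operatorname{dist}(f,g)=|\{i:f(x_i)\ne g(x_i)\}|.$$

The shatter coefficient $S(\mathcal F,n)$ is the largest number of labelings that $\mathcal F$ induces on $n$ points. As usual we assume that the events considered are measurable.

A *linear machine* on $\mathcal X=\mathbb R^d$ has weights $w_1,\dots,w_M\in\mathbb R^{d+1}$. It assigns to $x$ the largest index $j$ that maximizes $w_j\cdot(1,x)$. We may take $w_M=0$, so a machine $f_\omega$ is given by a vector $\omega\in\mathbb R^{m+1}$, where

$$m=(M-1)(d+1)-1 .$$

These machines induce $O(n^m)$ labelings. Minimizing $R$ over them is the problem called MCGL$_{LM}$ in (Cannon *et al.*, 2003). For $M=2$ the machines are halfspaces and $m=d$.

Our algorithm, but not our growth bound, needs different classes to have different losses.

**Definition 1.** Let $0<\gamma\le1$. The measure $P$ is *$\gamma$-distinguishing* if, almost surely,

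$$E\big[(y^j-y^k)^2\mid x\big]\ge\gamma\quad\text{for all } j\ne k .$$

**Every two-class problem with zero-one loss is 1-distinguishing.** For general $M$ the condition permits ties, and it places no restriction on the distribution of $x$.

Section 3 proves the growth bound. Section 4 uses it to solve MCGL$_{LM}$ in $O(n^{m/2+\epsilon})$ operations, with high probability, for distinguishing measures and fixed $m\ge2$.

## 3 Near Minimizers of the Empirical Error

Caponnetto and Rakhlin (2006) showed that over a Donsker class the functions with $R(f)-R^*=o(\sqrt n)$ form a set whose $L_2$ diameter tends to zero in probability. Under further assumptions they obtained a power rate. For the losses of Section 2 we give the sharp rate, up to logarithmic factors, at every tolerance down to a single error.

### 3.1 A Growth Bound for the Empirical Error

**Theorem 1.** *For each $M$ there is a constant $c$ with the following property. Let $\mathcal F$ and $P$ be arbitrary, and let $\Lambda=\ln(3nS(\mathcal F,2n))$. For every $K>0$, with probability at least $1-c\Lambda^c/K$,*

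$$\|\ell(f)-\ell(f_n)\|\le K\big(1+R(f)-R^*\big)\tag{1}$$

*for all $f\in\mathcal F$ and all minimizers $f_n$.*

When the shatter coefficient is polynomial, $\Lambda=O(\ln n)$. The bound is then best possible up to logarithms. To see this, take two classifiers that disagree on a set of probability $k/n$ where the labels are fair coin flips. Their loss vectors are about $\sqrt k$ apart, their totals differ by about $\sqrt k$, and they tie with probability of order $1/\sqrt k$.

We deduce Theorem 1 from the following result on random signs, which is proved in Section 3.2.

**Theorem 2.** *Let $\mathcal G$ be a set of at most $N$ elements. To each $f\in\mathcal G$ attach a number $h(f)$ and a vector $a(f)\in[-1,1]^n$. Suppose that each coordinate $a_i$ takes at most $q$ values on $\mathcal G$, where $q\ge2$. Let $\sigma$ be uniform on $\{-1,1\}^n$, and put*

$$X(f)=h(f)+\sigma\cdot a(f),\qquad \Lambda=\ln(3nN).$$

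*For $\Delta\ge1$ and $K>0$, the probability that some $f,g\in\mathcal G$ satisfy*

$$X(f),X(g)\ge\max X-\Delta\quad\text{and}\quad\|a(f)-a(g)\|\ge K\Delta$$

*is at most $C\Lambda^{2^q+2}/K$, where $C$ depends only on $q$.*

*Proof of Theorem 1.* We may assume $K\ge16$. For $f,g\in\mathcal F$ write $u=\ell(f)-\ell(g)$. Let $B_\Delta$ be the event that some $f,g$ have $R(f),R(g)\le R^*+\Delta$ and $\|u\|\ge K\Delta/2$. If (1) fails for $f$, then $B_\Delta$ occurs with $\Delta$ the least power of two that is at least $\max(1,R(f)-R^*)$. Only $O(\Lambda)$ such powers are possible, so it suffices to bound the probability of each $B_\Delta$.

Draw an independent second sample $(x_i',y_i')$, $1\le i\le n$, and define $u'$ from it in the same way. Fix a first sample in $B_\Delta$ and a pair $f,g$ that witnesses this. The $u_i'$ are then i.i.d., with some mean $\mu$. Since $|\sum_iu_i|\le\Delta$, the variable $V=\|u-u'\|^2$ satisfies

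$$EV\ge\sum_i(u_i-\mu)^2\ge\|u\|^2-\frac1n\Big(\sum_iu_i\Big)^2\ge\frac{K^2\Delta^2}{8}\ge32 .$$

It is a sum of independent terms in $[0,4]$, so its variance is at most $4EV$. By Chebyshev's inequality, $V\ge EV/2$ with probability at least $1/2$. Hence $\Pr(B_\Delta)\le2\Pr(B'_\Delta)$, where $B'_\Delta$ is the event that some $f,g$ have $R(f),R(g)\le R^*+\Delta$ and $\|u-u'\|\ge K\Delta/4$.

Now exchange the $i$-th members of the two samples whenever $\sigma_i=-1$. This changes neither their joint distribution nor $\|u-u'\|$. Condition on the samples before the exchange, and let $\mathcal G$ be the set of labelings of their $2n$ points. After the exchange $-R(f)=h(f)+\sigma\cdot a(f)$, where

$$a_i(f)=\tfrac12\Big({y'_i}^{f(x'_i)}-y_i^{f(x_i)}\Big),\qquad h(f)=-\tfrac12\sum_i\Big({y'_i}^{f(x'_i)}+y_i^{f(x_i)}\Big).$$

Each $a_i$ takes at most $M^2$ values, and $\|a(f)-a(g)\|=\|u-u'\|/2$. Theorem 2, with $q=M^2$, $N=S(\mathcal F,2n)$ and $K/8$ in place of $K$, gives the required bound on $\Pr(B'_\Delta)$. ♦

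For a distinguishing measure the bound transfers from losses to labels.

**Corollary 1.** *In Theorem 1 suppose that $P$ is $\gamma$-distinguishing. After enlarging $c$, with probability at least $1-c\Lambda^c/K$,*

$$\operatorname{dist}(f,f_n)\le\frac{2K^2}{\gamma}\big(1+R(f)-R^*\big)^2\tag{2}$$

*for all $f\in\mathcal F$ and all minimizers $f_n$.*

*Proof.* The claim is trivial if $K^2\ge n$, and it is vacuous for large $c$ if $K^2<8\Lambda$. Otherwise condition on $x_1,\dots,x_n$ and fix two labelings at distance $k\ge16\Lambda/\gamma$. Then $\|\ell(f)-\ell(g)\|^2$ is a sum of independent terms in $[0,1]$, and its mean is at least $\gamma k$. By the Chernoff bound it is below $\gamma k/2$ with probability at most $\exp(-\gamma k/8)\le\exp(-2\Lambda)$.

A union bound over pairs shows that, except with probability $1/n^2\le1/K$, all $f,g$ satisfy

$$\operatorname{dist}(f,g)\le\frac2\gamma\max\big(8\Lambda,\ \|\ell(f)-\ell(g)\|^2\big).$$

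Now apply (1). ♦

### 3.2 An Isolation Theorem

Theorem 2 is a relative of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and of the winner gap bound of Beier and Vöcking (2006). Those results use weights with a large or continuous range, and pay a factor $n$ for a union bound over coordinates. Here the weights are signs, the gap grows with the distance between competitors, and the price is polylogarithmic in $nN$.

In this section $C$ denotes constants that depend only on $q$. Lemmas 1 and 2 are in the setting of Theorem 2, with the added assumption that **every $a_i(f)$ is a multiple of $1/n$**. When $a_i(f)\ne a_i(g)$, define the *steepness* of the pair $f,g$ at $i$ by

$$\theta_i(f,g)=\frac{|a_i(f)-a_i(g)|}{\|a(f)-a(g)\|}\in\Big[\frac1{2n^{3/2}},\,1\Big].$$

The first lemma gives each element a short list of coordinates, so that every steep coordinate of a pair is listed by one of its members.

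**Lemma 1.** *For each $0<t\le1$ there are sets $T_t(f)\subseteq\{1,\dots,n\}$, $f\in\mathcal G$, of size at most $C\Lambda^2/t^2$, such that $\theta_i(f,g)\ge t$ implies $i\in T_t(f)\cup T_t(g)$.*

*Proof.* A *gap* of $a_i$ is an interval between two consecutive values of $a_i$. Let $\tau$ be one of the $O(\Lambda)$ numbers $2^j/n\le2$, with $j\ge0$ an integer. Write $f\sim_i g$ if no gap of length at least $\tau$ lies between $a_i(f)$ and $a_i(g)$. This is an equivalence relation, so

$$\rho(f,g)=|\{i:f\not\sim_i g\}|$$

satisfies the triangle inequality. Also $\rho(f,g)\le\|a(f)-a(g)\|^2/\tau^2$.

Put $L=4q^2/t^2$ and define probability measures on $\mathcal G$ by

$$\nu_f(g)=\exp(-\rho(f,g)/L)/Z_f .$$

Let $\alpha_i(f)=\nu_f\{g:g\not\sim_i f\}$. Since $Z_f\ge1$, we have $\rho(f,g)\le L\ln(1/\nu_f(g))$. The entropy of $\nu_f$ is at most $\ln N$, and so

$$\sum_i\alpha_i(f)=\sum_g\nu_f(g)\rho(f,g)\le L\ln N .$$

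Let $T_t(f)$ consist of the $i$ for which $\alpha_i(f)\ge1/9$ for at least one $\tau$. It has the required size.

Suppose that $\theta_i(f,g)\ge t$. One of the gaps between $a_i(f)$ and $a_i(g)$ has length at least $t\|a(f)-a(g)\|/q$. Choose $\tau$ so that this length lies in $[\tau,2\tau)$. Then $f\not\sim_i g$ and $\rho(f,g)\le L$. The triangle inequality gives $\nu_f\le e^2\nu_g$. Every element of $\mathcal G$ is inequivalent at $i$ to $f$ or to $g$, so

$$1\le\alpha_i(f)+e^2\alpha_i(g).$$

Since $1+e^2<9$, one of $\alpha_i(f),\alpha_i(g)$ is at least $1/9$. ♦

We next replace the maximum by the Gibbs measure $p_\sigma(f)\propto\exp X(f)$. Bounding the response of such a measure to a random field is a familiar device in the study of disordered systems (e.g. Aizenman & Wehr, 1990). We write the response to each sign as a flow on $\mathcal G$. Every path of this flow is short, because a coordinate has only $q$ values, and Lemma 1 limits the flow that such paths can carry.

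**Lemma 2.** *Let $\pi(f,g)=E[p_\sigma(f)p_\sigma(g)]$. Then*

$$A:=\sum_{f,g}\pi(f,g)\,\|a(f)-a(g)\|\le C\Lambda^{2^q}.$$

*Proof.* *The flows.* Let $p_i^\pm$ be $p_\sigma$ with $\sigma_i$ set to $\pm1$, and define

$$J_i(g,f)=E\big[p_i^+(f)p_i^-(g)-p_i^+(g)p_i^-(f)\big].$$

One of $p_i^\pm$ is $p_\sigma$. The other is $p_\sigma\exp(-2\sigma_ia_i)/Z$, where $e^{-2}\le Z\le e^2$. The mean value theorem therefore gives

$$J_i(g,f)=\kappa_i(f,g)\,\pi(f,g)\,\big(a_i(f)-a_i(g)\big),\qquad 2e^{-4}\le\kappa_i(f,g)\le2e^4.\tag{3}$$

Thus $J_i$ is a nonnegative flow on the arcs $g\to f$ with $a_i(g)<a_i(f)$. Its net inflow at $f$ is

$$b_i(f)=\sum_gJ_i(g,f)=E\big[p_i^+(f)-p_i^-(f)\big]=2E[\sigma_ip_\sigma(f)].$$

Choose unit vectors $v_f$ with $v_f\cdot b(f)=\|b(f)\|$. The standard bound on the maximum of $N$ subgaussian variables gives

$$\sum_f\|b(f)\|=2E\sum_fp_\sigma(f)\,\sigma\cdot v_f\le2E\max_f\sigma\cdot v_f\le2\sqrt{2\ln N}.\tag{4}$$

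*The paths.* Each $J_i$ is acyclic. By flow decomposition (Ford & Fulkerson, 1962) it is a sum of positively weighted directed paths, each running from a vertex with net outflow to a vertex with net inflow. The paths of $J_i$ that start or end at $f$ have total weight $|b_i(f)|$. Every path has at most $q-1$ arcs.

Give an arc $g\to f$ of $J_i$ the steepness $\theta_i(f,g)$. From (3) and the identity $\|u\|=\sum_i|u_i|\cdot|u_i|/\|u\|$ we get

$$A\le C\sum_i\sum_{g\to f}J_i(g,f)\,\theta_i(f,g).\tag{5}$$

Let $0<\beta<1$, to be chosen below. For a given path, let $t$ be the power of two such that its greatest steepness lies in $[t,2t)$. Put

$$t_k=t\,\beta^{2^k-1},\qquad k=0,\dots,q-1 .$$

Apart from a steepest arc, the path has at most $q-2$ arcs. Hence for some $k\le q-2$ none of its arcs has steepness in $[t_{k+1},t_k)$. Choose such a $k$ and call $(t,k)$ the *type* of the path.

There are at most $C\Lambda$ types. Let $W(t,k)$ be the total weight, over all $i$, of the paths of type $(t,k)$. By (5),

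$$A\le C\sum_{t,k}t\,W(t,k).\tag{6}$$

*The weight of one type.* In a path of $J_i$ of type $(t,k)$, take a maximal subpath that contains a steepest arc and has steepness at least $t_k$ on all its arcs. The increments of $a_i$ along it are all positive. By the triangle inequality, its two endpoints therefore also have steepness at least $t_k$ at $i$. By Lemma 1, one endpoint $f$ has $i\in T_{t_k}(f)$.

Either $f$ is an end of the whole path, or the path has another arc at $f$ with steepness below $t_k$. In the second case that steepness is below $t_{k+1}$, by the choice of $k$. Charging the path to this end or to this arc gives

$$W(t,k)\le\sum_f\ \sum_{i\in T_{t_k}(f)}\Big(|b_i(f)|+\sum_{g:\ \theta_i(f,g)<t_{k+1}}|J_i(g,f)|\Big).$$

For the first term we use the Cauchy–Schwarz inequality and (4). In the second, (3) gives $|J_i(g,f)|\le C\,t_{k+1}\,\pi(f,g)\|a(f)-a(g)\|$. Since $t\,t_{k+1}/t_k^2=\beta$,

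$$t\,W(t,k)\le C\Lambda^{3/2}\frac{t}{t_k}+C\Lambda^2\,\frac{t\,t_{k+1}}{t_k^2}\,A\le C\Lambda^{3/2}\beta^{1-2^{q-2}}+C\Lambda^2\beta A .$$

Substituting into (6), there is a constant $C_0\ge1$, independent of $\beta$, such that

$$A\le C_0\Lambda^3\beta\,\big(\beta^{-2^{q-2}}+A\big).$$

Take $\beta=1/(2C_0\Lambda^3)$. Then $A\le(2C_0\Lambda^3)^{2^{q-2}}\le C\Lambda^{2^q}$. ♦

A single distant competitor may have very little Gibbs mass. To expose it we use the fact that Lemma 2 holds for every subset of $\mathcal G$ and every $h$. The subsets are chosen by random projection, a standard device from the theory of metric embeddings.

*Proof of Theorem 2.* We may assume $K\ge4$. Divide $h$ and $a$ by $\Delta$, and round each $a_i(f)$ toward zero to a multiple of $1/n$. Rounding changes each $X(f)$ by at most 1 and each distance by at most 2. With $T=K/8$, it suffices to bound the probability of the event $B$ that some $f,g$ have

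$$X(f),X(g)\ge\max X-3,\qquad\|a(f)-a(g)\|\ge4T .$$

Let $H=\ln N+4$. Independently of $\sigma$ and of each other, draw a standard Gaussian vector $\zeta\in\mathbb R^n$, a number $u$ uniform on $[0,4T)$, and a number $s$ uniform on $[-H,H]$.

Let $\mathcal G_1$ and $\mathcal G_2$ consist of the $f$ for which $\zeta\cdot a(f)+u$ lies, modulo $4T$, in $[0,T)$ and in $[2T,3T)$ respectively. Form the Gibbs measure on $\mathcal G_1\cup\mathcal G_2$ after adding $s$ to $h$ on $\mathcal G_1$. Let $Y$ be the mean of $\|a(f)-a(g)\|$ for two independent draws from it, with $Y=0$ if the union is empty. Applying Lemma 2 for each $(\zeta,u,s)$ gives

$$EY\le C\Lambda^{2^q}.\tag{7}$$

Let $\kappa=\sqrt{2\ln(128N^2)}$. Call $\zeta$ *good* if $|\zeta\cdot(a(f)-a(g))|\le\kappa\|a(f)-a(g)\|$ for all pairs. This fails with probability at most $1/128$. When $\zeta$ is good, $\|a(f)-a(g)\|\ge T/\kappa$ for all $f\in\mathcal G_1$ and $g\in\mathcal G_2$.

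Fix $\sigma\in B$ and a witnessing pair $f,g$. The variable $\zeta\cdot(a(g)-a(f))$ has a unimodal density bounded by $1/(4T\sqrt{2\pi})$. Comparing a Riemann sum with the integral, its density modulo $4T$ is at least

$$\frac1{4T}-\frac1{4T\sqrt{2\pi}}\ge\frac1{8T}.$$

So it lies in $[3T/2,5T/2]$ modulo $4T$ with probability at least $1/8$. Given this, the shift $u$ places $f$ in $\mathcal G_1$ and $g$ in $\mathcal G_2$ with probability at least $1/8$. Hence with probability at least $1/64-1/128=1/128$ we have $f\in\mathcal G_1$, $g\in\mathcal G_2$ and a good $\zeta$.

In that case both numbers $\ln\sum_{\mathcal G_j}\exp X$ lie in $[\max X-3,\ \max X+\ln N]$. With probability $1/H$, adding $s$ to the first brings it within 1 of the second. Each $\mathcal G_j$ then has Gibbs mass at least $1/4$, and $Y\ge T/(4\kappa)$. Therefore

$$EY\ge\Pr(B)\cdot\frac1{128H}\cdot\frac{T}{4\kappa}.$$

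Since $H\kappa\le C\Lambda^2$, comparison with (7) proves the theorem. ♦

## 4 Algorithms for Empirical Error Minimization

From now on $\mathcal F$ is the class of linear machines, and $d$ and $M$ are fixed with $m\ge2$. Arithmetic operations, comparisons and random choices have unit cost. No general position assumption is made.

### 4.1 A Computational Hardness Result

We first record the obstacle mentioned in the introduction.

**Lemma 3.** *Consider halfspaces in $\mathbb R^d$ with zero-one loss. Suppose that an algorithm uses $O(n^b)$ operations, with $b\ge1$, and that for all $n\ge n_0$ and all $P$ it returns an empirical minimizer with probability at least $3/4$. Then the problem on $k$ arbitrary labeled points can be solved with probability at least $2/3$ in $O((k^2\ln k)^b)$ operations.*

*Proof.* Let $P$ be uniform on the $k$ labeled points, and draw $n$ samples, where $n$ is a large constant multiple of $k^2\ln k$. There are $O(k^d)$ labelings. By Hoeffding's inequality, with probability at least $11/12$ each of them has empirical error less than $1/(2k)$ away from its error under $P$. The errors under $P$ are multiples of $1/k$, so an empirical minimizer is then optimal for the given points. ♦

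Thus an exponent below $d/2$ on i.i.d. data would give a randomized algorithm with exponent below $d$ on all data.

### 4.2 The Zoom Procedure

By (2), a machine whose excess loss is somewhat below $\sqrt r$ lies within distance $r/2$ of the optimum. We therefore need to minimize $R$, to accuracy about $\sqrt r$, over a ball of radius $r$. The procedure `Zoom` covers the ball by about $(n/r)^{m/2}$ cones and divides each of them into about $r^{m/2}$ pieces. The product is $n^{m/2}$ at every radius.

The ingredients are known. The first stage is a shallow cutting (Matoušek, 1992). The second alternates cuttings with subsampling, as in the approximation algorithm of Matheny and Phillips (2021).

Following Kesler's construction, let $z_{ijk}\in\mathbb R^{m+1}$, for $j\ne k$, be the nonzero vector with

$$\omega\cdot z_{ijk}=(w_j-w_k)\cdot(1,x_i).$$

Call $\omega$ *generic* if all these products are nonzero. Every labeling of the sample is induced by a generic $\omega$: add small offsets that increase with the class index (Cannon *et al.*, 2003, proof of Lemma 5).

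A *cone* is the set of nonnegative combinations of $m+1$ linearly independent vectors, its generators. A point of a cone $\Gamma$ is *regular* if it is generic or lies in the interior of $\Gamma$. Sample $i$ is *settled* on $\Gamma$, with label $j$, if $\omega\cdot z_{ijk}\ge0$ for every generator $\omega$ and every $k\ne j$. In that case $f_\omega(x_i)=j$ at every regular point of $\Gamma$.

We use two standard facts. They follow from the bottom-vertex triangulation and the upper bound theorem (Clarkson, 1988; Matoušek, 2002). Both triangulations can be computed in $t^{O(1)}$ operations.

1. The intersection of a cone with $t$ closed homogeneous halfspaces, if it has interior points, can be triangulated into $O(t^{\lfloor m/2\rfloor})$ cones.
2. The subdivision of a cone by $t$ hyperplanes through the origin can be triangulated into $O(t^m)$ cones.

Fix $0<\eta\le1$. Put $\lambda=n^\eta$ and $s=\lceil c_0\lambda\ln n\rceil$, where $c_0$ is a large constant depending on $d$ and $M$.

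The procedure maintains a weight $W$, a bound $u$, and a collection of *nodes* $(\Gamma,U,v)$. Here $\Gamma$ is a cone, $U$ is a list of at most $u$ samples, and $v$ is a number. At regular points of $\Gamma$ the node represents the estimate

$$\tilde R(\omega)=v+W\sum_{i\in U}y_i^{f_\omega(x_i)}.$$

To *pass* a node to a subcone, remove from $U$ each sample $i$ that is settled there, and add $Wy_i^j$ to $v$, where $j$ is its label. This preserves $\tilde R$ at regular points of the subcone.

There are three operations, each applied to all current nodes. The first two leave a node unchanged if $|U|\le u/\lambda$.

- `Restrict`: Draw $s$ members of $U$ uniformly with replacement. Intersect $\Gamma$ with the halfspaces $\omega\cdot z_{ijk}\ge0$, where $i$ was drawn, $j=f_0(x_i)$ and $k\ne j$. Drop the node if the intersection has no interior. Otherwise triangulate it and pass the node to each piece.
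- `Cut`: Draw $s$ members of $U$ in the same way. Subdivide $\Gamma$ by all their hyperplanes $\omega\cdot z_{ijk}=0$, triangulate, and pass the node to each piece.
- `Thin`: Keep each member of $U$ independently with probability $1/\lambda$.

**Algorithm 1** `Zoom`. If a list is longer than $u$ after any update of $u$, or if no node remains, the procedure stops and returns $f_0$.

```
INPUTS: a linear machine f0 and a radius r, 1 ≤ r ≤ n

u ← n,  W ← 1
create a node (Γ, {1,...,n}, 0) for each orthant Γ

{Cover the ball of radius r around f0.}
while u > λ^4 r do
    Restrict;  u ← u/λ
end while

{Subdivide the cover.}
repeat 8 times
    Cut;  u ← u/λ
end repeat
while u ≥ 1 do
    if u ≥ λ^2 then
        Thin;  u ← 2u/λ,  W ← λW
    end if
    Cut;  u ← u/λ
end while

return f_ω, for ω interior to the cone of a node with least v
```

**Lemma 4.** *There is a constant $c_1$, depending only on $d$ and $M$, with the following property. For every data set, every $f_0$ and every $1\le r\le n$,* `Zoom` *uses $O(n^{m/2}\lambda^{c_1})$ operations. With probability $1-O(1/\lambda)$ it returns a machine $f$ with*

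$$R(f)\le\min\{R(g):g\in\mathcal F,\ \operatorname{dist}(g,f_0)\le r\}+\sqrt r/\lambda .$$

*If $r<\lambda^6$, the last term may be omitted. The implied constants depend only on $d$, $M$ and $\eta$.*

*Proof.* See Appendix A. ♦

### 4.3 The Halving Algorithm

The complete algorithm calls `Zoom` with geometrically decreasing radii.

**Algorithm 2** `Halve`

```
INPUT: a data sample ((x_1,y_1),...,(x_n,y_n))

f ← any linear machine,  r ← n
while r ≥ λ^6 do
    f ← Zoom(f, r)
    r ← r/2
end while
return Zoom(f, r)
```

We now come to the main theorem.

**Theorem 3.** *Fix $d$ and $M$ with $m=(M-1)(d+1)-1\ge2$, and fix $\epsilon>0$. There are $\eta,\alpha>0$ such that* `Halve` *uses $O(n^{m/2+\epsilon})$ operations on every input. If the sample is i.i.d. from an $n^{-\alpha}$-distinguishing measure $P$, it returns an exact solution of MCGL$_{LM}$ with probability $1-O(n^{-\alpha})$. The probability is over the sample and the algorithm, and the implied constants do not depend on $P$.*

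*Proof.* Choose $\eta\le1$ with $c_1\eta<\epsilon$, and put $\alpha=\eta/3$. We may assume that $n$ is large. There are $O(\ln n)$ calls to `Zoom`, so Lemma 4 gives the time bound. All calls meet their guarantee with probability $1-O(\ln n/\lambda)$.

The measure $P$ is $(1/\lambda)$-distinguishing, and $\Lambda=O(\ln n)$. Apply Corollary 1 with $K=\sqrt\lambda/4$. With probability $1-O(\lambda^{-1/3})$, a minimizer $f_n$ satisfies

$$\operatorname{dist}(f,f_n)\le\frac{\lambda^2}{8}\big(1+R(f)-R^*\big)^2\quad\text{for all } f\in\mathcal F.\tag{8}$$

Suppose that both events occur. We claim that $\operatorname{dist}(f,f_n)\le r$ before every call. This is true at the start, when $r=n$. If it is true before a call with $r\ge\lambda^6$, the call returns $f$ with $R(f)-R^*\le\sqrt r/\lambda$. Since $\sqrt r/\lambda\ge1$, (8) gives

$$\operatorname{dist}(f,f_n)\le\frac{\lambda^2}{8}\cdot\frac{4r}{\lambda^2}=\frac r2 ,$$

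which proves the claim. The last call has $r<\lambda^6$ and its ball contains $f_n$, so it returns a machine with total loss $R^*$. ♦

**Corollary 2.** *Fix $d\ge2$ and $\epsilon>0$. There is an $\alpha>0$ such that, for every distribution of two-class labeled points in $\mathbb R^d$, a halfspace with the minimum number of errors on $n$ i.i.d. samples is found in $O(n^{d/2+\epsilon})$ operations with probability $1-O(n^{-\alpha})$.*

*Proof.* Here $m=d$, and every distribution is 1-distinguishing. ♦

These results are asymptotic in $n$ for fixed $d$ and $M$. The constants are large, and our proof of Theorem 1 gives a power of $\Lambda$ of order $2^{M^2}$. The distinguishing condition is used only to pass from (1) to (2). We do not know whether Theorem 3 holds without it.

## Appendix A: Proofs

*Proof of Lemma 4.* We may assume that $n$ is large. The procedure applies `Restrict`, `Cut` and `Thin` only $O(1/\eta)$ times. We write $\tilde O$ to hide powers of $\ln n$, whose exponents may depend on $\eta$.

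*Cost.* Let $Q$ be the number of nodes multiplied by $u^{m/2}$. Initially $Q=O(n^{m/2})$.

- A `Restrict` multiplies the number of nodes by $\tilde O(\lambda^{m/2})$ and divides $u$ by $\lambda$. It multiplies $Q$ by $\tilde O(1)$.
- A `Thin` followed by a `Cut` multiplies the number of nodes by $\tilde O(\lambda^m)$ and $u$ by $2/\lambda^2$. Together they multiply $Q$ by $\tilde O(1)$.
- There are at most ten other `Cut` operations. Each multiplies $Q$ by $\tilde O(\lambda^{m/2})$.

Thus $Q=\tilde O(n^{m/2}\lambda^{5m})$ throughout. We always have $u\ge\lambda^{-8}$, and $m\ge2$, so $\max(1,u)\le\lambda^{4m}u^{m/2}$. Processing one node takes $s^{O(1)}\max(1,u)$ operations, with an exponent that depends only on $d$ and $M$. Absorbing the logarithms into one more factor $\lambda$ gives the time bound.

*List lengths.* We use the $\epsilon$-net argument of Haussler and Welzl (1987). The set of samples that are unsettled on a cone is determined by the signs of the products of its generators with the $z_{ijk}$. Hence only $n^{O(1)}$ subsets of $U$ arise in this way, over all cones.

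A fixed subset with more than $|U|/\lambda$ members is missed by all $s$ draws with probability at most $\exp(-s/\lambda)\le n^{-c_0}$. Every drawn sample is settled on every piece made by `Restrict` or `Cut`. For large $c_0$, a union bound over subsets and nodes therefore shows that, with probability $1-O(1/n)$, every new list is shorter than its parent by a factor of at least $\lambda$.

`Thin` is applied only when $u\ge\lambda^2$. By the Chernoff bound, a thinned list is longer than $2u/\lambda$ with probability at most $\exp(-\lambda/3)$. So with probability $1-O(1/n)$ no list is ever too long. All final lists are then empty, because $u<1$.

*Accuracy.* Initially $\tilde R(\omega)=R(f_\omega)$, and only `Thin` changes $\tilde R$. For a fixed labeling, the change is a sum of independent centered terms bounded by $\lambda W$, with total variance at most $\lambda W^2u$. Here $W$ and $u$ are the values before the operation, and $u\ge\lambda^2\ge\lambda\ln n$.

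By Bernstein's inequality and a union bound over nodes and labelings, with probability $1-O(1/n)$ every such change is

$$O\big(\sqrt{\lambda W^2u\ln n}\big).$$

At the start of the last loop, $W^2u\le r/\lambda^4$. Each of its boundedly many iterations multiplies $W^2u$ by at most 2. So for every final node $(\Gamma,\emptyset,v)$ and every regular $\omega\in\Gamma$,

$$|v-R(f_\omega)|=O\big(\sqrt{r\ln n/\lambda^3}\big)\le\frac{\sqrt r}{2\lambda}.\tag{9}$$

If $r<\lambda^6$, then `Thin` is never applied and the left side of (9) is zero.

*Coverage.* Fix a generic $\omega^*$ whose machine minimizes $R$ among those within distance $r$ of $f_0$. It lies in one of the initial cones. Neither `Cut` nor `Thin` changes the union of the cones.

Suppose that `Restrict` draws from the list of a node whose cone contains $\omega^*$. Then $|U|>u/\lambda>\lambda^3r$. The probability of drawing a sample on which $f_{\omega^*}$ and $f_0$ disagree is at most $s/\lambda^3\le1/\lambda$. If none is drawn, $\omega^*$ satisfies all the new inequalities strictly. The intersection then has interior points, and one of its pieces contains $\omega^*$.

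Thus with probability $1-O(1/\lambda)$ some final cone contains $\omega^*$. Apply (9) to $\omega^*$ and to the returned point, whose node has the least value of $v$. This gives $R(f)\le R(f_{\omega^*})+\sqrt r/\lambda$, with no error term when $r<\lambda^6$. ♦
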